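# Sub-Gaussian phase retrieval without initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Liu and Wang use a fourth-moment identity for sub-Gaussian measurements to correct the spectral initialization of Wirtinger Flow. We show that the identity can be used to correct the loss instead, after which no initialization is needed. For Gaussian, uniform and ternary measurements, the correction is to subtract a multiple of the squared mean residual and discard the largest intensities. With $O(d)$ measurements, and for all signals at once, the new loss satisfies a curvature condition on the whole space. Its only critical points are the solutions and the origin. Gradient descent with clipped residuals and a constant step converges in $O(\log(d/\varepsilon))$ iterations from a random start. The results cover every ensemble satisfying the identity, real or complex. They include Bernoulli measurements, for all signals bounded away from the 2-sparse vectors.

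## 1. Introduction

In phase retrieval one seeks a signal $x\in\mathbb F^d$, where $\mathbb F=\mathbb R$ or $\mathbb C$ and $d\ge2$, given the intensities $y_j=|a_j^*x|^2$, $1\le j\le N$. The unimodular multiples of $x$ are called solutions, and $\operatorname{dist}(z,x)$ is the distance from $z$ to the nearest one. Wirtinger Flow [2] is gradient descent on

$$E(z)=\frac1{4N}\sum_{j=1}^N r_j^2,\qquad r_j=|a_j^*z|^2-y_j. \tag{1.1}$$

Its analysis rests on a curvature condition that holds near the solutions. A spectral method supplies a starting point in that region.

For Gaussian measurements the spectral step can be omitted. The loss (1.1) has no spurious local minima when $N\gtrsim d\log d$ [3, 4], and modified losses achieve this with $N\gtrsim d$ [5, 6]. In the real case, randomly initialized Wirtinger Flow converges in logarithmic time when $N\gtrsim d\log^{13}N$ [7]. Randomly initialized message passing has been analyzed with $N$ proportional to $d$ [8].

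Less is known for sub-Gaussian measurements. Convex programs in $d^2$ variables succeed with $O(d)$ measurements having independent entries [9, 10, 11]. Gao, Liu and Wang [1] run Wirtinger Flow from a generalized spectral initialization with $N\gtrsim d\log^2d$. Peng, Han, Li and Huang [12] obtain constant step sizes with $N\gtrsim d\log^3N$, again from a spectral start, and treat Bernoulli measurements of sufficiently flat signals. McRae [13] proves that the landscape is benign for a fixed signal. Unless the fourth moments are close to the Gaussian ones, he replaces $z$ by a matrix with $C(1+d\log d/N)$ columns. Some change to (1.1) is unavoidable, since it has spurious local minima for three of the four ensembles tested in [1] (Example 4.2).

We work in the following model, taken from [1]. Write $A_j=a_ja_j^*$, and let $\mathbf D(\cdot)$ be the diagonal part of a matrix.

**Conditions on the measurements:**

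- **(I)** The $a_j$ are independent copies of a vector $a$ with $\mathbb E\exp(|a^*u|^2/K^2)\le2$ for every unit $u$.
- **(II)** There are constants $\tau_1,\dots,\tau_4$, with $\tau_1,\tau_3>0$, such that $A=aa^*$ satisfies $\mathbb EA=\tau_1I$ and, for all $u$,
$$\mathbb E\big((u^*Au)A\big)=\tau_2\|u\|^2I+\tau_3uu^*+\tau_4\mathbf D(uu^*).$$

Necessarily $2(\tau_3+\tau_4)=\mathbb E(A_{11}-A_{22})^2\ge0$. The hypotheses of [1] make this inequality strict. We also allow equality, which occurs for Bernoulli measurements. For example, take i.i.d. centered entries of variance one and fourth absolute moment $\kappa$, whose squares have mean zero in the complex case. Then $\tau_1=\tau_2=1$, $\tau_3=2$ (real) or $1$ (complex), and $\tau_4=\kappa-1-\tau_3$.

In [1], condition (II) serves to repair the spectral matrix. *Can it repair the loss, so that the curvature condition holds everywhere and nothing has to be initialized?*

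We show that it can. Suppose the entries are as above and $\kappa>1$ is at most its Gaussian value. Then it suffices to minimize

$$\frac1N\sum_j r_j^2-\lambda\Big(\frac1N\sum_j r_j\Big)^2\qquad\text{for any }\lambda\in(1,\kappa).$$

The gradient of this quartic is everywhere positively correlated with the gradient of the nuclear-norm error $\|zz^*-xx^*\|_*$. This holds for a fixed signal when $N\gtrsim d\log d$. It holds for all signals when $N\gtrsim d$ and the largest intensities are dropped from the first sum. With at most one further term, every ensemble satisfying (I) and (II) is covered. Thus the sample size has optimal order, no extra columns are needed, and the only critical points are those forced by symmetry. We do not treat noise, or the complex ensembles outside (II) that are allowed in [10–13].

Several ingredients have precedents. The trace term of Gaussian quadratic measurements is cancelled in [14, 15]; here it is overcorrected. The error measure $\|z-x\|\|z+x\|$ appears in [16], and truncation in [17]. One-sided concentration of the quartic loss is exploited in [3, 13]. Our escape from the origin adapts the two-trajectory argument of [18].

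Section 2 defines the loss and states the global curvature condition. Section 3 derives the convergence of gradient descent. Section 4 shows that the range of the centering parameter is sharp. Section 5 proves the main theorem, using concentration estimates from the Appendix.

Throughout, $\langle u,v\rangle=\operatorname{Re}u^*v$, and matrices carry the trace inner product. Derivatives are real derivatives, and $H[h]=\langle Hh,h\rangle$. We write $t_\pm=\max(\pm t,0)$. Constants $c,C>0$ depend only on $K,\tau_1,\dots,\tau_4$ and on the parameters $\gamma,\sigma$ below.

## 2. The Centered Loss

Put

$$\rho^2=\frac1{\tau_1N}\sum_{j=1}^Ny_j,\qquad \bar r=\frac1N\sum_{j=1}^Nr_j,\qquad J=\{j:y_j\le M\rho^2\},$$

where $M$ is a large constant.

**Definition 2.1.** The *centered loss* is

$$f(z)=\frac1{4N}\sum_{j\in J}r_j^2-\frac{\tau_2+\gamma}{4\tau_1^2}\,\bar r^2+\Pi(z), \tag{2.1}$$

with $\gamma$ and $\Pi$ chosen as follows.

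**Case A: $-\tau_3<\tau_4<2\tau_3$.** Take $\Pi=0$ and any $\gamma$ with

$$(\tau_4)_+/2<\gamma<\tau_3-(\tau_4)_-. \tag{2.2}$$

**Case B: $\tau_4\ge2\tau_3$.** Take $\gamma=\tau_3/2$ and $\Pi=-\frac{\tau_4}4\sum_{i\in S}\ell_i^2$, where

$$\ell_i(z)=\frac1{(\tau_3+\tau_4)N}\sum_{j=1}^N\Big(\min(|a_{ji}|^2,M)-\frac{\tau_2}{\tau_1}\Big)r_j,\qquad S=\{i:-\ell_i(0)\ge\theta\rho^2\},$$

and $\theta>0$ is a small constant. This is the analogue of the diagonal correction in [1].

**Case C: $\tau_4=-\tau_3$.** Fix $\sigma\in(0,1)$. Take a small constant $\gamma>0$ and

$$\Pi(z)=\frac1{6\rho^2}\sum_i(|z_i|^2-b)_+^3,\qquad b=(1-\sigma/2)\rho^2.$$

In Cases A and B every $x\neq0$ is *allowed*. In Case C, $x\ne0$ is allowed if its two largest entries carry at most the fraction $1-\sigma$ of $\|x\|^2$. A restriction is necessary there, because $(x_1,x_2,0,\dots,0)$ and $(\bar x_2,\bar x_1,0,\dots,0)$ have the same intensities.

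To permit constant step sizes we also use a *clipped loss* $\tilde f$. It is obtained by replacing $r_j^2$ in the first sum of (2.1) by $2\int_0^{r_j}\chi$, where

$$\chi(r)=r\quad(r\le T),\qquad \chi(r)=2T-T^2/r\quad(r>T),\qquad T=25M\rho^2.$$

Next define

$$W=zz^*-xx^*,\qquad \Delta(z)=\|W\|_*,\qquad v(z)=(\|z\|^2+\|x\|^2)z-2(x^*z)x.$$

The matrix $W$ has at most one eigenvalue of each sign, so $\Delta^2=2\|W\|_F^2-(\operatorname{tr}W)^2$. Expanding gives

$$\Delta^2=(\|z\|^2+\|x\|^2)^2-4|x^*z|^2,\qquad \nabla(\Delta^2)=4v,\qquad \|v\|=\|z\|\Delta. \tag{2.3}$$

When $x^*z\ge0$, we have $\Delta=\|z-x\|\|z+x\|$. Hence $\Delta\ge\|x\|\operatorname{dist}(z,x)$ for all $z$.

All our statements are invariant under scaling, so **in the proofs $\|x\|=1$ and $s=\|z\|^2$**. Then $|s-1|\le\Delta\le s+1$.

For a real parameter $\tau$ let

$$F_\tau(z)=\tfrac14\big(\tau_3\|W\|_F^2+\tau\|\mathbf D(W)\|_F^2-\gamma(\operatorname{tr}W)^2\big).$$

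By (II), $F_{\tau_4}$ is the large-sample limit of (2.1) when nothing is discarded and $\Pi=0$. Its gradient is given by

$$\nabla F_\tau=Gz,\qquad G=\tau_3W+\tau\mathbf D(W)-\gamma(\operatorname{tr}W)I.$$

**Lemma 2.1.** *If $\mu_0:=\min(\gamma-\tau_+/2,\ \tau_3-\tau_--\gamma)>0$, then $\langle\nabla F_\tau,v\rangle\ge\mu_0\|v\|^2$ on $\mathbb F^d$.*

**Proof.** Write $W=p\,uu^*-q\,ww^*$, with $u,w$ orthonormal and $p,q\ge0$. Then $p+q=\Delta$ and $p+(1-q)=s$. Also $q\le1$, because $W\succeq-xx^*$. Direct multiplication shows that

$$\tfrac12(zv^*+vz^*)=W^2+W=(1-q)W+p\Delta\,uu^*.$$

Consequently

$$\langle\nabla F_\tau,v\rangle=(1-q)\langle G,W\rangle+p\Delta\,u^*Gu. \tag{2.4}$$

Let $\beta=\tau_3-\tau_-$. For the first term,

$$\langle G,W\rangle\ge\beta(p^2+q^2)-\gamma(p-q)^2=(\beta-\gamma)(p^2+q^2)+2\gamma pq\ge\mu_0\Delta^2.$$

For the second, $|u_i|^2+|w_i|^2\le1$ implies $\sum_i|u_i|^2|w_i|^2\le\frac14\sum_i(|u_i|^2+|w_i|^2)=\frac12$. Thus $-q/2\le u^*\mathbf D(W)u\le p$, and

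$$u^*Gu\ge(\beta-\gamma)p+(\gamma-\tau_+/2)q\ge\mu_0\Delta.$$

So (2.4) is at least $\mu_0s\Delta^2=\mu_0\|v\|^2$. ∎

**Theorem 2.2 (Global Curvature Condition).** *Assume (I) and (II). The constants in Definition 2.1 and constants $\mu,c,C>0$ can be chosen so that the following holds. If $N\ge Cd$, then with probability at least $1-e^{-cN}$, for every allowed $x$ and every $z\in\mathbb F^d$,*

$$\langle\nabla f(z),v(z)\rangle\ge\mu\|v(z)\|^2=\mu\,\|z\|^2\,\|zz^*-xx^*\|_*^2. \tag{2.5}$$

*In particular, the critical points of $f$ are exactly $0$ and the solutions. On the same event, $\tilde f$ satisfies (2.5) for $\|z\|\le5\|x\|$.*

*If one allowed $x$ is fixed and $N\ge Cd\log d$, then with probability at least $1-CN^{-3}$, (2.5) also holds for $f$ with $J=\{1,\dots,N\}$.*

The proof is in Section 5.

## 3. Phase Retrieval without Initialization

We now study the iteration

$$z_{k+1}=z_k-\frac{\xi}{\rho^2}\nabla\tilde f(z_k). \tag{3.1}$$

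Write $\tilde f=f_1+f_2$, where $f_1$ is the clipped sum over $J$. With $Y_J=\frac1N\sum_{j\in J}y_jA_j$, differentiation gives

$$\nabla^2f_1(z)[h]=\frac1N\sum_{j\in J}Q_j(z,h)-h^*Y_Jh, \tag{3.2}$$

$$Q_j(z,h)=(\chi(r_j)+y_j)|a_j^*h|^2+2\chi'(r_j)\langle A_jz,h\rangle^2.$$

Without clipping, $Q_j$ is replaced by

$$P_j(z,h)=|a_j^*z|^2|a_j^*h|^2+2\langle A_jz,h\rangle^2.$$

We have $0\le Q_j\le P_j\le3|a_j^*z|^2|a_j^*h|^2$, and $Q_j=P_j$ when $r_j\le T$.

Since $r_j=\langle A_j,W\rangle$, we can write $\bar r=\tau_1\langle B_0,W\rangle$ and, in Case B, $\ell_i=\langle B_i,W\rangle$. The matrices $B_0,B_i$ are obtained by substituting $A_j$ for $r_j$. In this section we work on the event of Theorem 2.2. As shown in the proof of Lemma 5.1, it gives

$$\tfrac12\le\rho^2\le2,\qquad \|Y_J\|,\ \|B_0\|,\ \|B_i\|,\ |S|\le C. \tag{3.3}$$

It follows that $\nabla^2f_2$ is bounded by $C$ and is $C$-Lipschitz on $\|z\|\le5$. Also $\|\nabla^2f_2(z)-\nabla^2f_2(0)\|\le Cs$ for $\|z\|\le\frac12$, where the penalty of Case C vanishes.

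**Lemma 3.1 (Smoothness Condition).** *There is a constant $\Lambda$ such that, on $\|z\|\le5$, we have $\|\nabla^2\tilde f\|\le\Lambda$ and $\|\nabla\tilde f\|\le2\Lambda\|v\|$. The Hessian is $C\sqrt N$-Lipschitz there.*

**Proof.** For $j\in J$, both $|\chi(r_j)|$ and $\chi'(r_j)|a_j^*z|^2$ are at most $2T+M\rho^2$. This and the bound on $B_0$ give the first claim.

The gradient vanishes at $0$ and at the solutions, so $\|\nabla\tilde f\|\le\Lambda\min(\|z\|,\operatorname{dist}(z,x))$. One of these two numbers is at least $\frac12$, and their product is at most $\|v\|$. This gives the second claim.

Finally, $Q_j$ is a real quadratic form in $a_j^*h$ whose coefficients are $C$-Lipschitz functions of $a_j^*z$. The last claim follows since $\|a_j\|^2\le\tau_1N\|B_0\|$. ∎

Let $h_\parallel=(x^*h)x$, $h_\perp=h-h_\parallel$ and $V(h)=\|h_\parallel\|^2-\|h_\perp\|^2$. Put $\alpha=\xi/\rho^2$, and let $\Theta(z)=z-\alpha\nabla\tilde f(z)$.

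**Lemma 3.2 (Instability of the Origin).** *There is a constant $R>0$ such that, for sufficiently small $\xi$ and $\|z\|,\|z'\|\le R$,*

$$V(\Theta(z)-\Theta(z'))\ge(1+\alpha\mu/2)\,V(z-z').$$

**Proof.** Let $H_z=\nabla^2\tilde f(z)$. Apply (2.5) at $th$ and let $t\to0$. This gives

$$H_0[h_\perp]-H_0[h_\parallel]=\langle H_0h,h_\perp-h_\parallel\rangle\ge\mu\|h\|^2.$$

Since $Q_j\ge0$, we have $H_z[h_\perp]\ge H_0[h_\perp]-Cs\|h\|^2$. Since $\frac1N\sum_JQ_j(z,h_\parallel)\le3\|h\|^2z^*Y_Jz$, we also have $H_z[h_\parallel]\le H_0[h_\parallel]+Cs\|h\|^2$. So for small $R$,

$$\langle H_zh,h_\perp-h_\parallel\rangle\ge\tfrac\mu2\|h\|^2\qquad(\|z\|\le R).$$

Now take $h=z-z'$, and let $H$ be the average Hessian on the segment joining these points. Then

$$V(h-\alpha Hh)=V(h)+2\alpha\langle Hh,h_\perp-h_\parallel\rangle+\alpha^2V(Hh)\ge V(h)+(\alpha\mu-\alpha^2\Lambda^2)\|h\|^2.$$

As $\|h\|^2\ge V(h)$, the lemma follows. ∎

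**Theorem 3.3.** *There is a constant $\xi>0$ such that, on the event of Theorem 2.2, the following hold for every allowed $x$.*

1. *For every $z_0$ with $\|z_0\|\le2\rho$ and every $k\ge0$,*
$$\Delta(z_{k+1})^2\le\Big(1-\xi\mu\frac{\|z_k\|^2}{\rho^2}\Big)\Delta(z_k)^2. \tag{3.4}$$
2. *Let $\nu,\varepsilon\in(0,1]$, and let $z_0$ be uniform on any ball of radius $\nu\rho$ inside $\{\|z\|\le2\rho\}$. Put $m=\lceil C\log(N/(\nu\varepsilon))\rceil$. With probability at least $1-\varepsilon$ over $z_0$,*
$$\operatorname{dist}(z_k,x)\le e^{-c(k-m)}\|x\|\qquad\text{for all }k\ge m.$$

Thus, for $N\asymp d$, any starting point of norm at most $\rho$ with a random perturbation of size $\rho/d$ reaches relative error $\varepsilon$ in $O(\log(d/\varepsilon))$ iterations. Each iteration costs $O(Nd)$ operations.

**Proof.** We prove (3.4) for all $\|z_0\|\le3$, noting that $2\rho<3$. If $\|z\|\le4$ and $\xi$ is small, then $\|\Theta(z)\|\le5$. Taylor's formula, (2.3), (2.5) and Lemma 3.1 give

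$$\Delta(\Theta(z))^2\le\Delta^2-4\alpha\mu\|v\|^2+C\alpha^2\|v\|^2\le(1-\alpha\mu s)\Delta^2.$$

By induction $\|z_k\|^2\le1+\Delta(z_0)\le11$, so this applies at every step.

For the second part, fix $\xi$ so small that also $\alpha\Lambda\le\frac12$ and Lemma 3.2 applies. Let $c_1=\xi\mu/2\le\alpha\mu$. Choose constants $\zeta\in(0,1)$ and $k_0\in\mathbb N$ with

$$(1+\zeta)^2(1-c_1R^2)<(1-\zeta)^2,\qquad 100(1-c_1\zeta)^{k_0}<(1-\zeta)^2.$$

We may assume $m>k_0$. Call $z_0$ *slow* if $\Delta(z_m)>1-\zeta$. If $z_0$ is not slow, then $\|z_k\|^2\ge1-\Delta(z_k)\ge\zeta$ for $k\ge m$, and (3.4) gives the asserted rate. It remains to bound the probability of a slow start.

Let $z_0$ be slow. By (3.4) and the choice of $k_0$, some $k<k_0$ has $\|z_k\|^2\le\zeta$. Hence $\Delta(z_{k_0})\le1+\zeta$. By the choice of $\zeta$, we then have $\|z_k\|\le R$ for all $k_0\le k<m$.

Let $\mathcal Z$ be the set of points $z_{k_0}$ arising from slow starts. If two of them differ by $tx$ with $t$ real, Lemma 3.2 gives

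$$t^2(1+c_1/2)^{m-1-k_0}\le4R^2.$$

So every real line parallel to $x$ meets $\mathcal Z$ in a set of diameter at most $Ce^{-cm}$.

Let $n=\dim_{\mathbb R}\mathbb F^d$, and let $\pi_k$ be the density of $z_k$. By mollification and passage to the limit, we may assume that $\pi_0$ is smooth, is supported in $\|z\|\le3$, and satisfies $\int\|\nabla\pi_0\|\le n/(\nu\rho)$.

On $\|z\|\le5$ we have $\|\nabla\Theta-I\|\le\frac12$. Hence $\Theta$ is injective there, and $\log\det\nabla\Theta$ is $Cn\sqrt N$-Lipschitz by Lemma 3.1. Differentiating $\pi_{k+1}\circ\Theta=\pi_k/\det\nabla\Theta$ gives

$$\int\|\nabla\pi_{k+1}\|\le2\int\|\nabla\pi_k\|+Cn\sqrt N.$$

On each line, the maximum of $\pi_{k_0}$ is at most the integral of $\|\nabla\pi_{k_0}\|$ along that line. Fubini's theorem now yields

$$\mathbb P(z_{k_0}\in\mathcal Z)\le Ce^{-cm}\int\|\nabla\pi_{k_0}\|\le Ce^{-cm}N^{3/2}/\nu\le\varepsilon.\qquad∎$$

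## 4. Sharpness and Examples

The range (2.2) cannot be enlarged, apart from its endpoints. In particular, centering alone cannot remove all extra critical points when $\tau_4>2\tau_3$.

**Proposition 4.1.** *Suppose $\gamma<(\tau_4)_+/2$ or $\gamma>\tau_3-(\tau_4)_-$. For all large $d$ there is a unit signal $x$ such that $F_{\tau_4}$ has a nonzero critical point orthogonal to $x$.*

**Proof.** We look for $z=\sqrt s\,u$ with $Gu=0$ and $s>0$.

For $x=e_1$ and $u=(e_2+\dots+e_{k+1})/\sqrt k$, the equation is $s(\gamma-\tau_3-\tau_4/k)=\gamma$. It has a positive root if $\gamma<0$ or $\gamma>\tau_3+\tau_4/k$. The infimum of $\tau_3+\tau_4/k$ over $k\ge1$ is $\tau_3-(\tau_4)_-$.

For $x=(e_1+e_2)/\sqrt2$ and $u=(e_1-e_2)/\sqrt2$, the equation is $\tau_3s=(\tau_4/2-\gamma)(1-s)$. It has a positive root if $\gamma<\tau_4/2$. ∎

**Example 4.2.** Take i.i.d. entries normalized as in Section 1, and $x=e_1$. The expectation of (1.1) is $F_{\tau_4}$ with $\gamma=-1$. The point $e_2/\sqrt\kappa$ is critical, with Hessian

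$$h\mapsto\frac1\kappa\Big[(1+\tau_3-\kappa^2)|h_1|^2+2\kappa(\operatorname{Re}h_2)^2+(1+\tau_3-\kappa)\sum_{i\ge3}|h_i|^2\Big].$$

If $\kappa^2<1+\tau_3$, it is a strict local minimum modulo phase. By the law of large numbers, a nearby local minimum of (1.1) persists for large $N$.

This applies to the real ternary ($\kappa=3/2$), complex ternary ($\kappa=5/4$) and complex uniform ($\kappa=7/5$) ensembles of [1]. For these, and for the real uniform and both Gaussian ensembles, Theorem 2.2 applies to the single loss

$$4f=\frac1N\sum_{j\in J}r_j^2-\frac98\,\bar r^2.$$

## 5. Proof of Theorem 2.2

Let $F=F_{\tau_4}$ in Case A, $F=F_0$ in Case B, and $F=F_{\tau_4}+\Pi$ in Case C. With $O(d)$ measurements, $f$ need not be uniformly close to $F$. We use only that their difference is almost convex, and has small Hessian on the segment from $0$ to $x$.

**Lemma 5.1.** *Given $\epsilon>0$, choose $\theta$ and then $\delta$ sufficiently small, and take $M$ from Lemma A.1. On the event of that lemma, for every unit $x$, the function $e=f-F$ satisfies*

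$$\nabla^2e(z)\succeq-\epsilon(1+\|z\|^2)I\quad(z\in\mathbb F^d),\qquad \|\nabla^2e(\lambda x)\|\le\epsilon\quad(0\le\lambda\le1). \tag{5.1}$$

*The same holds for $e=\tilde f-F$, with $z$ restricted to $\|z\|\le5$.*

**Proof.** Here $C$ does not depend on $\theta$, $\delta$ or $M$. Lemma A.1(a) gives $\|B_0-I\|\le C\delta$ and $|\rho^2-1|\le C\delta$. Apply part (b) with the weights $y_j1_{j\in J}$ and, in Case B, the weights $\min(|a_{ji}|^2,M)$. With (II), this gives

$$\|Y_J-\mathbb E(|a^*x|^2A)\|\le\delta,\qquad \|B_i-e_ie_i^*\|\le C\delta. \tag{5.2}$$

In particular $-\ell_i(0)=|x_i|^2+O(\delta)$. For $\delta\ll\theta$, it follows that $|S|\le4/\theta$, and that $|x_i|^2\le3\theta$ for $i\notin S$. This proves (3.3).

Fix a unit $h$. The function $e$ consists of three kinds of terms.

*The first sum in (2.1), minus $\frac14\mathbb Er_1^2$.* We use (3.2). An index with $y_j\le M/2$ and $|a_j^*z|^2\le Ms/2$ lies in $J$, and it is not clipped if $s\le25$. All other $P_j$ and $Q_j$ are nonnegative. By Lemma A.1(c) and (5.2), the Hessian of this term is therefore at least $-\delta(1+s)$.

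At $z=\lambda x$ nothing is clipped, and we also have an upper bound. Indeed, $P_j(x,h)=3y_j|a_j^*h|^2$ in the real case. In the complex case,

$$P_j(x,h)+P_j(x,ih)=4y_j|a_j^*h|^2.$$

So (5.2) and the lower bound for $ih$ show that the Hessian at $\lambda x$ has norm at most $C\delta$.

*Constant multiples of $\langle B,W\rangle^2-\langle B',W\rangle^2$.* Here $(B,B')$ is $(B_0,I)$ or, in Case B, $(B_i,e_ie_i^*)$ with $i\in S$. The Hessian of $\frac14\langle B,W\rangle^2$ is

$$\langle B,W\rangle\,h^*Bh+2\langle Bz,h\rangle^2.$$

Together these terms have Hessian of norm at most $C\delta(1+s)/\theta$.

*In Case B, the term $\frac{\tau_4}4\sum_{i\notin S}W_{ii}^2$.* Its Hessian is

$$\tau_4\sum_{i\notin S}\Big[(|z_i|^2-|x_i|^2)|h_i|^2+2(\operatorname{Re}\bar z_ih_i)^2\Big].$$

This is at least $-C\theta$ everywhere, and at most $C\theta$ at $z=\lambda x$.

It now suffices to arrange that $C(\theta+\delta/\theta)\le\epsilon$. ∎

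In Case C the interval (2.2) is empty, so Lemma 2.1 needs a replacement.

**Lemma 5.2.** *In Case C there are $\gamma,\mu_0>0$, depending only on $\sigma$ and $\tau_3$, with the following property. If $x$ is an allowed unit vector and $|\rho^2-1|\le\sigma/4$, then $\langle\nabla F,v\rangle\ge\mu_0\|v\|^2$ on $\mathbb F^d$.*

**Proof.** Constants in this proof depend only on $\sigma$ and $\tau_3$. Put $W^\circ=W-\mathbf D(W)$. We first show that

$$\|W^\circ\|_F\ge c\min(\Delta,1). \tag{5.3}$$

Sort the entries of $x$ by decreasing modulus and deal them cyclically into three groups. Each group has squared norm at least $\sigma/3$. The corresponding blocks of $Z=zz^*$ satisfy

$$Z_{11}=Z_{12}Z_{23}Z_{31}/\|Z_{23}\|_F^2$$

whenever the denominator is nonzero. Similar formulas hold for the other diagonal blocks and for $xx^*$. If $\|W^\circ\|_F\le\sigma/6$, all off-diagonal blocks of both matrices have Frobenius norm in $[\sigma/6,2]$. The formulas are $C$-Lipschitz in that range, so $\Delta\le C\|W^\circ\|_F$. This proves (5.3).

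Let $\eta=\sigma/48$. The hypotheses give $\|x\|_\infty^2\le b\le1-12\eta$. Since $2|x^*z|\le1+s$, we have $\operatorname{Re}\bar z_iv_i\ge\frac{1+s}2(|z_i|^2-|x_i|^2)$. Hence

$$\langle\nabla\Pi,v\rangle\ge\frac{1+s}4\sum_i(|z_i|^2-b)_+^3.$$

Use the notation of Lemma 2.1. We have $u^*W^\circ u\ge p(1-\|u\|_\infty^2)$. The identity (2.4) therefore gives $\langle\nabla F,v\rangle\ge I_1+I_2+I_3+\gamma g$, where

$$I_1=\tau_3(1-q)\|W^\circ\|_F^2,\qquad I_2=\tau_3p^2\Delta(1-\|u\|_\infty^2),\qquad I_3=\langle\nabla\Pi,v\rangle,$$

$$g=(1-s)\big[(1-q)(s-1)+p\Delta\big].$$

The $I_k$ are nonnegative, and $|g|\le s\Delta^2$. We claim that one of $I_1,I_2,I_3,g$ is at least $c_0s\Delta^2$, for a constant $c_0\in(0,1)$.

If $1-q\ge\eta s$, then $\Delta\le1+1/\eta$, and (5.3) proves the claim for $I_1$. Assume from now on that $1-q<\eta s$, so that $p>(1-\eta)s$.

If $s\le1-4\eta$, then $\Delta\le2$ and $g\ge4\eta(1-2\eta)s\Delta\ge\eta s\Delta^2$.

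If $s>1-4\eta$, then $s\ge\frac12$ and $\Delta\le3s$. When $\|u\|_\infty^2\le1-\eta$, the claim holds for $I_2$. Otherwise some $i$ has $|u_i|^2>1-\eta$ and $|w_i|^2<\eta$. Then

$$|z_i|^2\ge W_{ii}\ge(1-\eta)^2s-\eta\ge(1-4\eta)s.$$

Thus $|z_i|^2-b\ge4\eta s$, and the claim holds for $I_3$.

The lemma follows with $\gamma=c_0/2$ and $\mu_0=c_0^2/2$. ∎

**Proof of Theorem 2.2.** Take $\mu_0$ from Lemma 2.1 or 5.2, and apply Lemma 5.1 with $\epsilon=\mu_0/12$. In Case C, take $\delta$ small enough that $|\rho^2-1|\le\sigma/4$. Then $\langle\nabla F,v\rangle\ge\mu_0\|v\|^2$. The gradients of $f$, $\tilde f$ and $F$ vanish at $0$ and at the solutions.

By phase invariance we may assume $x^*z\ge0$. Set

$$\lambda=\frac{2x^*z}{1+s}\in[0,1],\qquad h=z-\lambda x=\frac{v}{1+s}.$$

By (2.3), $\|h\|=\|z\|\sqrt{1-\lambda^2}\ge\frac12\lambda(1-\lambda)$. Since $\nabla e(0)=\nabla e(x)=0$, the second bound in (5.1) gives

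$$\|\nabla e(\lambda x)\|\le\epsilon\min(\lambda,1-\lambda)\le4\epsilon\|h\|.$$

Integrating the first bound in (5.1) from $\lambda x$ to $z$ gives

$$\langle\nabla e(z)-\nabla e(\lambda x),h\rangle\ge-2\epsilon(1+s)\|h\|^2.$$

Therefore $\langle\nabla e(z),v\rangle\ge-6\epsilon\|v\|^2$. This proves (2.5) with $\mu=\mu_0/2$, for $f$ everywhere and for $\tilde f$ on $\|z\|\le5$. The event used does not depend on $x$.

Finally, the discarding of large intensities was used only for the first estimate in (5.2). For a fixed $x$ and $J=\{1,\dots,N\}$, Lemma A.2 supplies that estimate. ∎

## Appendix A.

In this appendix, constants may also depend on $\delta$.

**Lemma A.1.** *For $\delta\in(0,1)$ there are $M,C,c$ such that, if $N\ge Cd$, the following hold with probability at least $1-e^{-cN}$ for all unit vectors $u,z,h$.*

*(a) $\|\frac1N\sum_jA_j-\tau_1I\|\le\delta$.*

*(b) Suppose $0\le\omega_j\le\min(|a_j^*u|^2,2M)$, and $\omega_j=|a_j^*u|^2$ whenever $|a_j^*u|^2\le M/2$. Then $\|\frac1N\sum_j\omega_jA_j-\mathbb E(|a^*u|^2A)\|\le\delta$.*

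*(c) $\frac1N\sum_jP_j(z,h)\,1\{|a_j^*u|^2\le M/2,\ |a_j^*z|^2\le M/2\}\ge\mathbb EP_1(z,h)-\delta$.*

**Proof.** Part (a) follows from Bernstein's inequality for $|a_j^*h|^2$ and a $\frac14$-net of the sphere.

Put $t_j=(a_j^*u,a_j^*z,a_j^*h)$. Let $\Psi:\mathbb F^3\to\mathbb R$ satisfy $\Psi(0)=0$ and

$$|\Psi(t)-\Psi(t')|\le C(\|t\|+\|t'\|)\|t-t'\|.$$

Then $\Psi(t_j)$ is sub-exponential. For fixed $(u,z,h)$, its empirical mean is within $\delta/4$ of its expectation, except with probability $2e^{-cN}$. On event (a), both quantities are $C$-Lipschitz in $(u,z,h)$ by Cauchy–Schwarz. A union bound over a net of size $C^d$ therefore gives the bound $\delta/2$ uniformly in $(u,z,h)$.

For (c) and the lower bound in (b), take $\Psi(t_j)$ to be $P_j(z,h)$ or $|a_j^*u|^2|a_j^*h|^2$, multiplied by $\phi(\|t_j\|^2)$. Here $\phi$ is a Lipschitz cutoff equal to $1$ on $[0,M/4]$ and to $0$ beyond $M/2$. By (I), the cutoff changes the expectation by at most $\delta/2$ when $M$ is large.

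For the upper bound in (b), take $\Psi(t_j)$ to be the right side of

$$\omega_j|a_j^*h|^2\le\min(|a_j^*u|^2,2M)\min(|a_j^*h|^2,M)+2M(|a_j^*h|^2-M)_+.$$

Its expectation is at most $\mathbb E|a^*u|^2|a^*h|^2+4MK^2e^{-M/K^2}$. The last term is below $\delta/2$ for large $M$. ∎

**Lemma A.2.** *Fix a unit $x$ and $\delta\in(0,1)$. If $N\ge Cd\log d$, then $\|\frac1N\sum_jy_jA_j-\mathbb E(y_1A_1)\|\le\delta$ with probability at least $1-CN^{-3}$.*

**Proof.** Let $L=4K^2\log N$. By (I), all $y_j\le L$ except with probability $2N^{-3}$. For a unit $h$, put $X_j=y_j1\{y_j\le L\}|a_j^*h|^2$. For $k\ge2$,

$$\mathbb EX_j^k\le L^{k-2}\,\mathbb E\big(y_j^2|a_j^*h|^{2k}\big)\le C\,k!\,(CL)^{k-2}.$$

By Bernstein's inequality, the empirical mean of the $X_j$ deviates from its expectation by more than $\delta/4$ with probability at most $2e^{-cN/\log N}$. A union bound over a $\frac14$-net, of size at most $9^{2d}$, gives operator-norm deviation at most $\delta/2$. By (I), the truncation changes the expectation by at most $\delta/2$ once $C$ is large. ∎
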